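\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bF}{\mathbf F}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\title{Smooth first, then estimate: the minimax trade-off between\\ curve recovery and second-order analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional data are commonly analysed by turning noisy measurements into curves and then treating these curves as observed. The bandwidth that suits the curves does not suit their principal components. We determine how much of this conflict is unavoidable. We consider $N$ curves from a sub-Gaussian H\"older ball of known regularity $H>0$, each measured with noise at $m$ independent points of known density. A reconstruction is judged by its error on the curves and by its worst plug-in error over Lipschitz, or smoother, functionals of the mean and covariance. For $N$ at most polynomial in $m$, we find the minimax trade-off up to constants, both for curve-by-curve smoothers and for arbitrary reconstructions. A curve-by-curve smoother can be rate optimal for the curves and root-$N$ accurate for the functionals if and only if $m\gtrsim N^{1+1/(2H)}$. With pooling, the critical exponent falls to $1/(2H)$ for Lipschitz functionals, and to $\max\{\frac1{4H+1},\frac{1-H}{2H},\frac{1-4H^2}{2H}\}$ for those that also have a Lipschitz gradient. For $H=2$ the three exponents are $5/4$, $1/4$ and $1/9$. The last comes from a lower bound that applies to every positive semidefinite covariance estimator.
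\end{abstract}

\section{Introduction}

\subsection{Motivation}

Most methods of functional data analysis take curves as their input, while most data sets consist of noisy point measurements. The usual remedy is to reconstruct the curves once and to use them in every later step, beginning with functional principal components analysis (FPCA). Wang, Patilea and Klutchnikoff (2025) argue against such universal smoothing. Their risk bounds lead to bandwidths for the eigen-elements that differ from the bandwidth for curve recovery. Carroll, Delaigle and Hall (2013) had found a similar effect in classification, and Golovkine, Klutchnikoff and Patilea (2021) in mean and covariance estimation. These findings concern particular smoothers. They leave open whether \emph{any} single set of reconstructed curves can be accurate both as curves and as an input to later analyses, and how densely the data must be sampled for this to be possible.

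Existing theory provides sufficient conditions and task-specific optima. Let $N$ be the number of curves, $m$ the number of points per curve, and $H$ the regularity. Zhang and Chen (2007) showed that local polynomial presmoothing can be ignored on dense enough designs, which for $H=2$ means $m\gg N^{5/4}$. Estimators designed for the mean, the covariance or the eigenfunctions reach the parametric rate already at $m\asymp N^{1/(2H)}$; see Hall, M\"uller and Wang (2006), Cai and Yuan (2010, 2011) and Zhang and Wang (2016). Minimax FPCA under a common design is studied by Belhakem et al.\ (2025), Bourarach et al.\ (2026) and Holzmann and Wilk (2026). Zhou, Wei and Yao (2022) and Yan and Yao (2026) treat diverging indices. Chang and Hu (2026) estimate a fixed eigenvalue at the root-$N$ rate from two points per curve, given a known mean and smoothness at least $1/4$. These optimality results do not require the estimator to be computed from accurately reconstructed curves.

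We treat the reconstruction itself as the object to be optimized. We fix a budget for its error on the curves, and minimize its worst plug-in error over a class of functionals of the mean and covariance. The model is a sub-Gaussian H\"older ball of known regularity, observed under an independent design of known density. For $N$ at most polynomial in $m$, we solve this problem up to constants. There are three conclusions.
\begin{enumerate}[(i)]
\item The conflict affects every curve-by-curve smoother, including nonlinear and randomized ones. If such a smoother is rate optimal for the curves, then in the worst case its first principal component is no more accurate than a single smoothed curve. The exponent $5/4$ above is therefore necessary.
\item Pooling removes this conflict. One set of curves is simultaneously rate optimal for curve recovery and for estimating the mean and covariance in norm. For smooth functionals, such as simple eigenvalues, root-$N$ accuracy is possible far below $m\asymp N^{1/(2H)}$.
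\item Pooling has a limit of its own, because the covariance of any set of curves is positive semidefinite. Uniform root-$N$ accuracy requires $m\gtrsim N^{1/(4H+1)}$, even for linear functionals, each of which is root-$N$ estimable with $m=2$.
\end{enumerate}

Several ingredients have precedents. Bickel and Ritov (2003) asked when one nonparametric estimator can be plugged into many functionals. Derumigny and Schmidt-Hieber (2023) proved general bias--variance lower bounds, and our bounds involving the budget are of that kind. Their proof uses the score identity of Cai, Wang and Zhang (2023). That positivity forces some bias is known in quantum tomography (Schwemmer et al., 2015). Adjusting individual estimates to match ensemble moments goes back to Louis (1984); Freirich, Michaeli and Meir (2021) give a transport formulation. Debiasing on an estimated tangent space is used in matrix completion (Chen et al., 2019). To our knowledge, the trade-offs below, the rate forced by positivity, and the multilevel construction attaining it are new.

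Section~\ref{sec:meth} defines the risks and the reconstruction. Section~\ref{sec:th} states the results. The Appendix contains the assumptions and all proofs.

\section{Methodology}\label{sec:meth}

\subsection{The data and their reconstructions}

Let $X_1,\dots,X_N$ be independent copies of a process $X$ on $[0,1]$, with mean $\mu$, covariance operator $\Gamma$ and eigen-elements $(\lambda_j,\psi_j)$. We observe the pairs $(Y_{in},T_{in})$, where
\[
Y_{in}=X_i(T_{in})+\sigma(T_{in})e_{in},\qquad 1\le n\le m,\quad 1\le i\le N,
\]
and the $T_{in}$ have density $f$. Write $H=\nu+\alpha$, with $\nu\ge0$ an integer and $0<\alpha\le1$. The class $\mathcal P_H$, defined in Assumption~\ref{ass:class}, requires the increments of $\partial^\nu X$ at lag $h$ to be sub-Gaussian of size at most $Lh^\alpha$. For suitable $L$, it contains any given Gaussian process from the local regularity classes of Wang et al.\ (2025), with $H$ its smallest local exponent. No eigenvalue gap is assumed.

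We write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_q$ for Schatten norms, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm. To functions $x_1,\dots,x_N$ with average $\bar x$ we associate the operator $\mathbf x:\mathbb R^N\to L^2$ whose columns are $N^{-1/2}(x_i-\bar x)$. Their sample covariance is $\mathbf x\mathbf x^*$, and
\begin{equation}\label{eq:pyth}
N^{-1}\sum_i\|x_i-y_i\|^2=\|\bar x-\bar y\|^2+\|\mathbf x-\mathbf y\|_2^2 .
\end{equation}

A \emph{reconstruction} is any statistic $\wh X=(\wh X_1,\dots,\wh X_N)$, possibly randomized, with values in $(L^2)^N$. It is \emph{separable} if $\wh X_i$ depends only on the data of curve $i$ and on its own independent randomization. The maps used may depend on $i,N,m,H,L$ and $f$. Let $\wh\vartheta=(\wh\mu,\wh\Gamma)$ be the ordinary sample mean and covariance of the $\wh X_i$, with eigen-elements $(\wh\lambda_j,\wh\psi_j)$. Tildes denote the same statistics computed from the true $X_i$, and $\vartheta=(\mu,\Gamma)$. Signs of eigenfunctions are aligned with $\psi_j$.

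\subsection{The two risks}

The risk on the curves is
\[
\mathcal C(\wh X)=\sup_{\mathcal P_H}\EE\Big[N^{-1}\sum_i\|\wh X_i-X_i\|^2\Big].
\]
Its smallest order, with or without pooling, is $R_0=m^{-2H/(2H+1)}$; see Appendix~\ref{sec:low}.

For $1\le s\le2$, let $\mathcal F_s$ be the set of $1$-Lipschitz real functions $\Phi$ on the product of $L^2$ and the Hilbert--Schmidt operators that, if $s>1$, also satisfy
\[
|\Phi(x+h)-\Phi(x)-\langle\nabla\Phi(x),h\rangle|\le\|h\|^s\qquad\text{for all }x,h.
\]
We call such a $\Phi$ a \emph{task}. The plug-in risk is
\[
\mathcal E_s(\wh X)=\sup_{\mathcal P_H}\ \sup_{\Phi\in\mathcal F_s}\EE|\Phi(\wh\vartheta)-\Phi(\vartheta)|.
\]
The supremum over $\Phi$ expresses that the curves are built before the analysis is chosen. Replacing $\vartheta$ by $\wt\vartheta$ defines $\wt{\mathcal E}_s$. We have $\mathcal E_s\le\wt{\mathcal E}_s+CN^{-1/2}$.

For $s=1$, $\mathcal E_1=\sup\EE\|\wh\vartheta-\vartheta\|$, which controls the eigenfunctions in $L^2$. Up to scaling, $\mathcal F_2$ contains all continuous linear functionals. After localization it also contains simple positive eigenvalues and the corresponding $\langle\psi_j,g\rangle$. The function $\Phi(x)=c\,h_s(\|x-\vartheta\|)$, where $h_s(r)=\int_0^r\min(u,1)^{s-1}du$, lies in $\mathcal F_s$ for small $c$. Jensen's inequality therefore gives
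\begin{equation}\label{eq:huber}
\EE\|\wh\vartheta-\vartheta\|\le C(\mathcal E_s^{1/s}+\mathcal E_s).
\end{equation}

\subsection{Raw covariance estimators}

Let $V_l$ be the space of piecewise polynomials of degree at most $\nu$ on $2^l$ equal intervals. Let $\Pi_l$ be the projector onto $V_l$, with kernel $\Pi_l(t,u)$, and let $Q_l=\Pi_l-\Pi_{l-1}$. Split $\{1,\dots,m\}$ into six groups $I_1,\dots,I_6$, each of size at least $\lfloor m/6\rfloor$, and set
\[
Z_i^a(l)=\frac1{|I_a|}\sum_{n\in I_a}\frac{Y_{in}}{f(T_{in})}\Pi_l(T_{in},\cdot).
\]
Given the curves, $Z_i^a(l)$ is unbiased for $\Pi_lX_i$. With $l_*=\lceil\log_2m^{1/(2H+1)}\rceil$, the smoother $Z^1_i(l_*)$ has curve risk $O(R_0)$. For a level $J$ and $a=1,2,3$, let $U_a$ be the symmetric part of $\mathbf Z^{2a-1}(J)\mathbf Z^{2a}(J)^*$. Given the curves, $U_1,U_2,U_3$ are independent and unbiased for $\Pi_J\wt\Gamma\Pi_J$. In general they are indefinite.

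For finite-rank $G,G'\succeq0$, the Bures distance is defined by $d^2(G,G')=\tr G+\tr G'-2\|G^{1/2}G'^{1/2}\|_1$. It is a metric, and $d^2$ is convex in each argument (Bhatia, Jain and Lim, 2019). If $G=\mathbf a\mathbf a^*$ and $G'=\mathbf b\mathbf b^*$, where $\mathbf a$ and $\mathbf b$ have the same finite-dimensional domain, the singular value decomposition of $\mathbf b^*\mathbf a$ gives
\begin{equation}\label{eq:proc}
d(G,G')=\min\{\|\mathbf aO-\mathbf b\|_2:\ O\text{ orthogonal}\}.
\end{equation}

\subsection{The algorithm}\label{sec:alg}

For a curve budget $R$, define
\begin{equation}\label{eq:rate}
r_s(R)=\max\Big\{(Nm^2)^{-\frac{4H+1}{8H+6}},\ (Nm)^{-\frac{sH}{2H+s}},\ (NmR)^{-H}\Big\}.
\end{equation}
Put $\rho=\max\{r_s(R),N^{-1/2-H}\}$ and
\[
k=\rho^{-2/(4H+1)},\qquad K=\rho^{-1/H},\qquad l_0=\lceil\log_2k\rceil,\qquad J=\lceil\log_2K\rceil .
\]
Sums over $l$ run over $l_0<l\le J$. For these levels, let
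\[
k_l=\lceil2^{l_0}(l-l_0)^{-2}\rceil,\qquad \tau_l=\rho^22^{2lH}\{(l-l_0)^{-2}+(J+1-l)^{-2}\}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Calibrated reconstruction}
\smallskip\hrule
\begin{enumerate}[Step 1:]
\item \textbf{Pilot curves.} Take any reconstruction $\check X$ with curve risk $O(R)$, for instance $Z^1_i(l_*)$. Let $\check\Gamma$ be its sample covariance.
\item \textbf{Coarse space.} Let $F_l$ project onto the $k_l$ leading eigenvectors of $Q_lU_1Q_l$ in the range of $Q_l$. Set $\Pi=\Pi_{l_0}+\sum_lF_l$ and $Q_l'=Q_l-F_l$.
\item \textbf{Retained directions.} Let $G_0$ be the positive part of $\Pi U_2\Pi$. Let $P_l$ be its spectral projector for $[\tau_l,\infty)$.
\item \textbf{Target.} Compute $U^\sharp=\mathcal L(U_3)$, where
\[
\mathcal L(M)=\Pi M\Pi+\sum_l(Q_l'MP_l+P_lMQ_l').
\]
\item \textbf{Calibration.} Let $G$ minimize the convex criterion
\[
\mathcal J(G)=\rho^{-1}\|G-U^\sharp\|_2+R^{-1}d^2(G,\check\Gamma)
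\]
over $G\succeq0$ acting on the span of $V_J$ and the pilot curves. Let $\wh\Gamma$ be the spectral truncation of $G$ to its $N-1$ largest eigenvalues.
\item \textbf{Curves.} Apply \eqref{eq:proc} on the orthogonal complement of $(1,\dots,1)$ in $\mathbb R^N$. This gives $\wh\bX$ with columns summing to zero, $\wh\bX\wh\bX^*=\wh\Gamma$ and $\|\wh\bX-\check\bX\|_2=d(\wh\Gamma,\check\Gamma)$. Return the curves with this centered part and with mean $\wh\mu=N^{-1}\sum_iZ_i^1(J\vee l_*)$.
\end{enumerate}
\hrule\medskip

Step 2 finds the directions of large variance hidden at fine scales. Step 4 keeps the covariance between level $l$ and a coarse direction only when that direction has variance at least $\tau_l$. The noise retained in this way can be reproduced, to first order, by moving the curves slightly. The target is therefore almost unbiased and also almost the covariance of accurate curves.

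\section{Theoretical properties}\label{sec:th}

Assumptions~\ref{ass:design} and~\ref{ass:class} hold throughout. Constants depend only on $H,L,s$, the bounds on $f$, and the exponent $\kappa$ below. For a fixed $\kappa>0$ and a sufficiently large $C_0$, consider the range
\begin{equation}\label{eq:range}
2\le N\le m^\kappa,\qquad C_0R_0\le R\le1 .
\end{equation}

\subsection{The minimax trade-offs}

\begin{theorem}[Curve-by-curve smoothing]\label{th:sep}
Under \eqref{eq:range}, for every $s\in[1,2]$,
\[
\inf\{\mathcal E_s(\wh X):\ \wh X\text{ separable},\ \mathcal C(\wh X)\le R\}\asymp N^{-1/2}+m^{-\frac{2H}{2H+1}}+(mR)^{-H}.
\]
Suppose moreover that $N$ exceeds a large constant and $R$ is below a small one. Then for every separable $\wh X$ with $\mathcal C(\wh X)\le R$, some centered law in $\mathcal P_H$, of rank one and with $\lambda_1\asymp1$, satisfies $\EE\|\wh\psi_1-\psi_1\|\gtrsim(mR)^{-H}$.
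\end{theorem}

For $R\asymp R_0$ the last bound is $m^{-H/(2H+1)}$, the error on one curve.

\begin{theorem}[Arbitrary reconstructions]\label{th:pool}
Under \eqref{eq:range}, for every $s\in[1,2]$,
\[
\inf\{\mathcal E_s(\wh X):\ \mathcal C(\wh X)\le R\}\asymp N^{-1/2}+r_s(R).
\]
For large $N$ this rate is attained by the algorithm of Section~\ref{sec:alg}, run with a small constant multiple of $R$. Its output satisfies $\wt{\mathcal E}_s\lesssim r_s(R)+N^{-1/2-H}+(Nm)^{-1/2}$.
\end{theorem}

The terms of \eqref{eq:rate} have different origins. Reducing the bias to $K^{-H}$ forces noise of squared norm $K/(Nm)$. That noise must fit within the budget, which gives the third term. It also biases nonlinear tasks, which gives the second. The first term is due to positivity alone.

\begin{theorem}[The cost of positivity]\label{th:psd}
For all $N,m\ge1$, every estimator $\wh\Gamma$ with values in the positive semidefinite Hilbert--Schmidt operators satisfies
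\[
\sup_{\mathcal P_H}\ \sup_{\|B\|_2\le1}\EE|\langle B,\wh\Gamma-\Gamma\rangle|\gtrsim N^{-1/2}+(Nm^2)^{-\frac{4H+1}{8H+6}}.
\]
The bound holds already over the centered Gaussian laws in $\mathcal P_H$.
\end{theorem}

Without positivity this risk is $O(N^{-1/2})$ for every $m\ge2$. It suffices to use a raw covariance built from two groups, with $J$ large; see Lemma~\ref{lem:noise}(b).

\subsection{Phase transitions and principal components}

Define
\[
\gamma_{\rm sep}=1+\frac1{2H},\qquad
\gamma_s=\max\Big\{\frac1{4H+1},\ \frac1{2H}+\frac1s-1,\ \frac{1-4H^2}{2H}\Big\}.
\]

\begin{corollary}\label{cor:thr}
Let $N\to\infty$, with $m=m_N$ arbitrary. Reconstructions with $\mathcal C=O(R_0)$ and $\mathcal E_s=O(N^{-1/2})$ exist if and only if $m\gtrsim N^{\gamma_s}$. Separable ones exist if and only if $m\gtrsim N^{\gamma_{\rm sep}}$. In either case, if the ratio of $m$ to its threshold tends to infinity, one can also achieve $\wt{\mathcal E}_s=o(N^{-1/2})$.
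\end{corollary}

We have $\gamma_1=1/(2H)$, while $\gamma_2$ changes form at $H=1/4$ and at $H=(1+\sqrt{17})/8$. Table~\ref{tab} lists some values.

\begin{table}[ht]\centering
\caption{Critical exponents $\gamma$ in the condition $m\gtrsim N^\gamma$.}\label{tab}
\smallskip
\begin{tabular}{l|cccc}
 &$H=1/4$&$H=1/2$&$H=1$&$H=2$\\\hline
Curve by curve&$3$&$2$&$3/2$&$5/4$\\
Pooled, $s=1$&$2$&$1$&$1/2$&$1/4$\\
Pooled, $s=2$&$3/2$&$1/2$&$1/5$&$1/9$
\end{tabular}
\end{table}

\begin{corollary}\label{cor:pca}
Assume \eqref{eq:range} with $R=C_0R_0$, and apply ordinary FPCA to the reconstruction of Theorem~\ref{th:pool}. Let $\delta_j=\inf_{j'\ne j}|\lambda_j-\lambda_{j'}|$. If $s=1$, then for all $j$,
\[
\EE|\wh\lambda_j-\lambda_j|+\delta_j\,\EE\|\wh\psi_j-\psi_j\|\lesssim N^{-1/2}+(Nm)^{-\frac H{2H+1}}.
\]
If $s=2$, $N\to\infty$ and $m/N^{\gamma_2}\to\infty$, then for every fixed law with $\delta_j>0$ and every $g\in L^2$, both $\wh\lambda_j-\wt\lambda_j$ and $\langle\wh\psi_j-\wt\psi_j,g\rangle$ are $o_\PP(N^{-1/2})$.
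\end{corollary}

Up to logarithms, the root mean square bound of Wang et al.\ (2025) contains the further term $(Nm^2)^{-H/(2H+2)}$, which dominates when $m^{2H}\ll N$. Corollary~\ref{cor:pca} avoids that term, in mean absolute error, with one set of curves for all eigen-elements. Their method, on the other hand, estimates $H$, does not need $f$, and covers common designs. We do not address these three points. Our lower bounds concern the worst case over $\mathcal P_H$, and our tasks involve only first and second moments.

\appendix
\section{Appendix}

\subsection{Assumptions}

\begin{assumption}\label{ass:design}
The $T_{in}$ are i.i.d.\ with a known density $f$, bounded above and away from zero on $[0,1]$. The $e_{in}$ are i.i.d.\ copies of a centered variable $e$. Curves, times and errors are mutually independent.
\end{assumption}

\begin{assumption}\label{ass:class}
Fix $L>0$. The class $\mathcal P_H$ consists of all laws of $X$ and $e$, and all functions $\sigma$, such that $X$ has $C^\nu$ paths and, for all $t,u\in[0,1]$,
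\[
\big\|\,|X|_\infty\big\|_{\rm sg}\le L,\qquad\|\partial^\nu X(t)-\partial^\nu X(u)\|_{\rm sg}\le L|t-u|^\alpha,\qquad\|\sigma(t)e\|_{\rm sg}\le L .
\]
Here $|\cdot|_\infty$ is the uniform norm and $\|Y\|_{\rm sg}=\sup_{q\ge1}q^{-1/2}(\EE|Y|^q)^{1/q}$.
\end{assumption}

\subsection{Technical results}

Let $\EE_X$ denote expectation given $X_1,\dots,X_N$. The letter $\Xi$ stands for a nonnegative function of the curves, which may change from one occurrence to the next. Its moments of every order are bounded uniformly in $N$, $m$, the level and the law. We write $A\lessdot a$ when $\EE_XA\le\Xi a$. By the inequalities of Minkowski and Jensen, this relation is preserved by sums and concave powers. It implies $\EE A\lesssim a$.

Put $b_i=1+|X_i|_\infty^2$. By Taylor's formula on each dyadic interval, $2^{lH}\|X-\Pi_lX\|$ has bounded moments of every order. Hence, for fixed $q\ge0$ and $\varepsilon>0$,
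\begin{equation}\label{eq:approx}
\frac1N\sum_ib_i^q\|(I-\Pi_l)(X_i-\wt\mu)\|^2+\|(I-\Pi_l)\wt\mu\|^2\le\Xi2^{-2lH},\qquad\max_ib_i\le\Xi N^\varepsilon .
\end{equation}
Each raw covariance $U$ has the form
\[
U=\Pi_J\wt\Gamma\Pi_J+\Delta,\qquad\Delta=\bxi\bX^*\Pi_J+\Pi_J\bX\bxi^*+W .
\]
Here $\xi_i'$ and $\xi_i''$ are the errors $Z_i^a(J)-\Pi_JX_i$ of its two groups, $\xi_i=(\xi_i'+\xi_i'')/2$, and $W$ is the symmetric part of $\bxi'\bxi''^*$.

\begin{lemma}\label{lem:noise}
Let $\EE'$ denote expectation given the curves and the groups not used in $U$. Let $B$ be an operator and $P$ a projector of rank $p$ in $V_J$, both determined by these variables. Then:
\begin{enumerate}[(a)]
\item $\EE'\|P\bxi\bX^*B\|_2^2\le\dfrac{Cp}{Nm}\cdot\dfrac1N\sum_ib_i\|B^*(X_i-\wt\mu)\|^2$;
\item $\EE'\langle B,\Delta\rangle^2\le\Xi\|B\|_2^2/(Nm)$ and $\EE'\langle B,W\rangle^2\le\Xi\|B\|_2^2/(Nm^2)$;
\item for fixed $q\ge2$ and $l\le J$, $\ \EE'\|Q_lWQ_l\|_q^q\le\Xi2^l\{2^{l/2}/(\sqrt Nm)+N^{1/q}2^l/(Nm)\}^q$;
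\item if $p\lesssim\min(2^l,N)$ and $2^J\lesssim Nm$, then $\EE'\|Q_lWP\|_4^2\le\Xi2^l\sqrt p/(Nm^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the curves, $\xi_i'$ is an average of order $m$ independent centered terms, and $\Pi_l(t,t)\le C2^l$. Therefore
\begin{equation}\label{eq:mom}
\EE_X(\xi_i'\otimes\xi_i')\preceq\frac{Cb_i}mI,\quad
\EE_X\|\Pi_l\xi_i'\|^q\le C_q\Big(\frac{b_i2^l}m\Big)^{q/2},\quad
\EE'\|P\xi_i'\|^4\le Cb_i^2\Big(\frac{p^2}{m^2}+\frac{p2^J}{m^3}\Big).
\end{equation}
The second bound is the Marcinkiewicz--Zygmund inequality in a Hilbert space. The third follows by expanding the fourth power and using $\int P(t,t)^2dt\le Cp2^J$. Now
\[
\bxi\bX^*=\frac1N\sum_i\xi_i\otimes(X_i-\wt\mu),\qquad\bxi'\bxi''^*=\frac1N\sum_i\xi_i'\otimes\xi_i''-\bar\xi'\otimes\bar\xi'' .
\]
Parts (a) and (b) follow from independence and the first bound in \eqref{eq:mom}.

For (c) and (d) we use the matrix Rosenthal inequality (Junge and Xu, 2003). For independent centered matrices $M_i$ and $q\ge2$, it states that
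\[
\EE\Big\|\sum M_i\Big\|_q^q\le C_q\Big\{\tr\Big(\sum\EE M_iM_i^*\Big)^{q/2}+\tr\Big(\sum\EE M_i^*M_i\Big)^{q/2}+\sum\EE\|M_i\|_q^q\Big\}.
\]
Take $M_i=N^{-1}Q_l\xi_i'\otimes P\xi_i''$. The two variance operators are at most $\Xi p(Nm^2)^{-1}Q_l$ and $\Xi2^l(Nm^2)^{-1}P$. For $P=Q_l$ the last sum is at most $\Xi N\{2^l/(Nm)\}^q$. For $q=4$ and general $P$ it is at most $\Xi4^lp(Nm^2)^{-2}\{p/N+2^J/(Nm)\}$.

It remains to treat the rank-one centering term. Its norm has $q$th moment at most $\Xi\{2^l/(Nm)\}^q$ in case (c), and second moment at most $\Xi2^lp/(Nm)^2$ in case (d). Both are within the stated bounds.
\end{proof}

In the rest of this subsection $R_0\le R\le1$, $N\le m^\kappa$, and $N$ is large. The letter $c$ denotes small positive constants. The definition of $\rho$ gives
\begin{equation}\label{eq:par}
\rho=k^{-2H-1/2},\qquad\frac k{\sqrt Nm}\le\rho,\qquad\frac K{Nm}\le\min(R,\rho^{2/s})\le\rho .
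\end{equation}
It also gives $\rho\le N^{-c}$, $m^{-1}\le\rho^c$, $k^2/K\le\rho^c$ and $\rk\Pi\lesssim k\le N^{1-c}$.

Let $\tau(x)=\rho^2x^{2H}$, so that $\tau(k)=k^{-2H-1}$ and $\tau(K)=1$. Since $\tau_l\gtrsim2^{-2H(J-l)}(J+1-l)^{-2}$ and $\tau_l\ge\tau(2^l)(l-l_0)^{-2}$, we have
\begin{equation}\label{eq:tau}
k^{-2H-1}\lesssim\tau_l\lesssim1,\qquad\sum_l\tau_l2^{-2lH}\lesssim\rho^2,\qquad\sum_l2^l\tau_l^{-\gamma}\lesssim K\quad\text{for }0\le\gamma<\frac1{2H}.
\end{equation}

\begin{lemma}\label{lem:mono}
Consider the monomials
\[
a_1(x)=\frac{x^{1/2}}{\sqrt Nm\,\tau(x)},\quad a_2(x)=\frac x{Nm\,\tau(x)},\quad a_3(x)=\frac{x\,\tau(x)^{-1-\frac1{4H+2}}}{Nm^2\rho},\quad a_4(x)=\frac{x\,\tau(x)^{-1-\frac1{2H+1}}}{Nm^2R}.
\]
For $l_0<l\le J$, each satisfies $a_i(2^l)\lesssim2^{-c(l-l_0)}$, and $a_2(2^l)\lesssim\rho^c$. Moreover $k^{3/2}/(\sqrt Nm)\le\min(R,k^{-2H})$.
\end{lemma}

\begin{proof}
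Each $\log a_i$ is affine in $\log x$, and $K/k$ is a fixed positive power of $1/\rho$. It therefore suffices to bound the values at $k$ and $K$. By \eqref{eq:par}, the four values at $K$ are at most $\sqrt\rho$, $\rho$, $1/m$ and $1/m$, hence at most $\rho^c$. At $k$,
\[
a_3(k)^{1/2}=a_1(k)=\frac k{\sqrt Nm\rho}\le1,\qquad a_2(k)\le\frac{k^{3/2}}K\le\rho^c,\qquad a_4(k)=\frac{k^{2H+3}}{Nm^2R}.
\]
By \eqref{eq:par}, both $k^{2H+3}/(Nm^2)$ and $k^{3/2}/(\sqrt Nm)$ are at most $k^{-2H}$. If $k^{2H+1}\ge m$, then $k^{-2H}\le R_0\le R$. Otherwise the first is at most $k^2/(Nm)\le R$, and the second equals $(k/m)^{1/2}\{k^2/(Nm)\}^{1/2}\le R$.
\end{proof}

The next lemma shows that Step 2 leaves little covariance at fine scales.

\begin{lemma}\label{lem:spike}
Let $B_l=Q_l'\wt\Gamma Q_l'$ and $\beta=\sum_l\|B_l\|_2$. Then $\beta\lessdot\rho$.
\end{lemma}

\begin{proof}
Put $j=l-l_0$, $\omega=\tau(2^l)j^{-4}$ and $t_l=\tr(Q_l\wt\Gamma)\le\Xi2^{-2lH}$. Write
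\[
Q_lU_1Q_l=Q_l\wt\Gamma Q_l+E'+E'',
\]
where $E'$ is the spectral part of $Q_lWQ_l$ in $[-\omega,\omega]$. The $k_l$th eigenvalue of $Q_lU_1Q_l$ is at most
\[
\tr(F_lU_1)/k_l\le t_l/k_l+\omega+\|E''\|_2/\sqrt{k_l}.
\]
Since $B_l\succeq0$ acts on the remaining eigenspaces and has trace at most $t_l$,
\[
\|B_l\|_2^2=\langle B_l,U_1-E'-E''\rangle\le t_l\Big(\frac{t_l}{k_l}+2\omega+\frac{\|E''\|_2}{\sqrt{k_l}}\Big)+\|B_l\|_2\|E''\|_2 .
\]
Thus $\|B_l\|_2\lesssim t_l/\sqrt{k_l}+\sqrt{t_l\omega}+\|E''\|_2$. The first two terms are at most $\Xi\rho(j2^{-2Hj}+j^{-2})$.

By Lemma~\ref{lem:noise}(a), the part of $E''$ that is linear in $\bxi$ has squared norm $\lessdot\rho^2a_2(2^l)$. The other part has squared norm at most $\omega^{2-q}\|Q_lWQ_l\|_q^q$. By Lemma~\ref{lem:mono}, $a_1(2^l)+N^{1/q}a_2(2^l)\lesssim2^{-cj}$ for all large $q$, with $c$ independent of $q$. Also $2^l\tau(2^l)^2\asymp\rho^22^{(4H+1)j}$. Lemma~\ref{lem:noise}(c) therefore gives
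\[
\omega^{2-q}\|Q_lWQ_l\|_q^q\lessdot\rho^2j^{4q}2^{(4H+1-cq)j}.
\]
Choose $q$ large, take square roots and sum over $j$.
\end{proof}

Let $A=\Pi\wt\Gamma\Pi$, and let $O$ be the projector of $\mathbb R^N$ onto the range of $\bX^*\Pi$. Inverses are taken on the range of the operator. For the noise of $U_2$ or $U_3$, apply Lemma~\ref{lem:noise}(a) with $B=A^{-1/2}$, and then \eqref{eq:approx} with $\varepsilon$ small. This gives
\begin{equation}\label{eq:eta0}
\|\Pi\bxi O\|_2^2\lessdot N^\varepsilon k^2/(Nm)\le K/(Nm).
\end{equation}
Summing Lemma~\ref{lem:noise}(b) over an orthonormal basis gives
\begin{equation}\label{eq:Wlow}
\|\Pi W\Pi\|_2\lessdot k/(\sqrt Nm)\le\rho .
\end{equation}

\begin{lemma}\label{lem:pilot}
There is an operator $S\succeq0$ on the range of $\Pi$, determined by the curves, $U_1$ and $U_2$, such that
\[
G_0\preceq2(A+S),\qquad A\preceq2(G_0+S),\qquad\|S\|_2\lessdot\rho,\qquad\tr S\lessdot\min(R,k^{-2H}).
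\]
Moreover $\rk P_l+\tr(P_lG_0^{-1}A)\lessdot\tau_l^{-1/(2H+1)}$.
\end{lemma}

\begin{proof}
Using the noise of $U_2$, put $\eta=\Pi\bxi O$ and $S_0=2\eta\eta^*+|\Pi W\Pi|$. The linear noise in $\Pi U_2\Pi$ is $\eta\bX^*\Pi+\Pi\bX\eta^*$, which lies between $\pm(A/2+2\eta\eta^*)$. Hence
\[
A/2-S_0\preceq\Pi U_2\Pi\preceq3A/2+S_0 .
\]
Let $S=S_0+(\Pi U_2\Pi)_-$. The two order relations follow. By Weyl's inequality, the eigenvalues of the negative part are at most those of $S_0$. The bounds on $S$ now follow from \eqref{eq:eta0}, \eqref{eq:Wlow} and the last assertion of Lemma~\ref{lem:mono}.

Choose $l'\ge0$ with $2^{l'}\asymp\tau_l^{-1/(2H+1)}$. Let $F$ project onto the intersection of the range of $P_l$ with $V_{l'}^\perp$. Then $\rk P_l\le\dim V_{l'}+\rk F$, and by \eqref{eq:tau},
\[
\tau_l\rk F\le\tr(FG_0)\le2\|(I-\Pi_{l'})\bX\|_2^2+2\tr S\lessdot\tau_l^{2H/(2H+1)} .
\]
Finally, $\tr(P_lG_0^{-1}A)\le2\rk P_l+2\tr S/\tau_l$.
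\end{proof}

From now on $\Delta$, $\bxi$ and $W$ refer to $U_3$. The map $\mathcal L$ is an orthogonal projection of the Hilbert--Schmidt space, and $U^\sharp=\mathcal L\wt\Gamma+\mathcal L\Delta$.

\begin{lemma}\label{lem:target}
We have $\|\mathcal L\wt\Gamma-\wt\Gamma\|_2\lessdot\rho$ and $\|\mathcal L\Delta\|_2^2\lessdot K/(Nm)$. If $B$ is a function of the curves with $\|B\|_2\le1$, then $\langle B,\mathcal L\Delta\rangle^2\lessdot1/(Nm)$.
\end{lemma}

\begin{proof}
By \eqref{eq:approx}, $\|\wt\Gamma-\Pi_J\wt\Gamma\Pi_J\|_2\le\Xi\rho$. With $Q'=\sum_lQ_l'$, we have $\|Q'\wt\Gamma Q'\|_2=\|\bX^*Q'\bX\|_2\le\beta$. The only other blocks removed by $\mathcal L$ are the $Q_l'\wt\Gamma(\Pi-P_l)$ and their adjoints.

By Lemma~\ref{lem:pilot}, the $j$th eigenvalue of $(\Pi-P_l)A(\Pi-P_l)$ is at most $2\tau_l+2\lambda_j(S)$. Von Neumann's trace inequality gives
\[
\|Q_l'\wt\Gamma(\Pi-P_l)\|_2^2=\langle\bX^*Q_l'\bX,\bX^*(\Pi-P_l)\bX\rangle\le2\tau_l\tr B_l+2\|B_l\|_2\|S\|_2 .
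\]
By \eqref{eq:tau}, the sum over $l$ is at most $\Xi\rho^2+2\beta\|S\|_2$. Its square root is at most $\Xi\rho+\beta+\|S\|_2\lessdot\rho$. This proves the first assertion.

Next, $\|\bxi\bX^*\|_2^2\lessdot K/(Nm)$. The rank of $\mathcal L$ is at most $C(k^2+\sum_l2^l\rk P_l)\lessdot K$, so Lemma~\ref{lem:noise}(b) gives $\|\mathcal LW\|_2^2\lessdot K/(Nm^2)$. The last assertion is Lemma~\ref{lem:noise}(b) applied to $\mathcal LB$.
\end{proof}

The following lemma is the main step. The noise in $U^\sharp$ may have norm much larger than $\rho$, yet $U^\sharp$ lies within order $\rho$ of a positive operator that respects the budget.

\begin{lemma}\label{lem:oracle}
The minimizer in Step 5 satisfies $\EE\mathcal J(G)\lesssim1$.
\end{lemma}

\begin{proof}
Compression to the space of Step 5 increases neither term of $\mathcal J$. It therefore suffices to find any finite-rank $G^\circ\succeq0$ with $\EE\mathcal J(G^\circ)\lesssim1$.

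Let $\bF=[\bX,\ S^{1/2}]$, so that $\bF\bF^*=\wt\Gamma+S$. Since $G_0\preceq2\Pi\bF\bF^*\Pi$, there is an operator $\Theta$ with $\Pi\bF\Theta=G_0^{1/2}$ and $\|\Theta\|_\op\le\sqrt2$. Define
\[
\eta_0=[\Pi\bxi O,\ 0],\qquad\eta_l=Q_l'\Delta P_lG_0^{-1/2}\Theta^*,\qquad\eta=\eta_0+\sum_l\eta_l,\qquad G^\circ=(\bF+\eta)(\bF+\eta)^* .
\]
Then $\eta_0\bF^*\Pi=\Pi\bxi\bX^*\Pi$ and $\eta_l\bF^*\Pi=Q_l'\Delta P_l$. It follows that $\eta\bF^*\Pi+\Pi\bF\eta^*=\mathcal L\Delta-\Pi W\Pi$. Expanding $G^\circ$ gives
\[
\|G^\circ-U^\sharp\|_2\le\|\wt\Gamma-\mathcal L\wt\Gamma\|_2+\|S\|_2+\|\Pi W\Pi\|_2+2\|\eta\|_4\|(I-\Pi)\bX\|_4+\|\eta\|_4^2 ,
\]
where $\|(I-\Pi)\bX\|_4^2\le\beta+\Xi\rho^2$. Also, by \eqref{eq:proc},
\[
d(G^\circ,\check\Gamma)\le\|\bX-\check\bX\|_2+(\tr S)^{1/2}+\|\eta\|_2 .
\]
In view of the preceding lemmas, it remains to show that $\|\eta\|_4^2\lessdot\rho$ and $\|\eta\|_2^2\lessdot R$.

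The summands of $\eta$ have orthogonal ranges. Hence $\|\eta\|_q^2\le\|\eta_0\|_q^2+\sum_l\|\eta_l\|_q^2$ for $q=2,4$. By \eqref{eq:par}, any contribution whose squared Hilbert--Schmidt norm is $\lessdot K/(Nm)$ meets both requirements. This covers $\eta_0$, by \eqref{eq:eta0}. We split $\eta_l$ according to the three terms of $\Delta$.

\emph{The term $\bxi\bX^*$.} Let $h_i=N^{-1}\|G_0^{-1/2}P_l(X_i-\wt\mu)\|^2$. Then $\sum_ih_i=\tr(P_lG_0^{-1}A)$ and $\sum_ib_i^qh_i\le\Xi/\tau_l$. H\"older's inequality and Lemma~\ref{lem:pilot} give
\[
\sum_ib_ih_i\lessdot\tau_l^{-\gamma},\qquad\gamma=\frac{1-1/q}{2H+1}+\frac1q .
\]
For large $q$ we have $\gamma<1/(2H)$. By Lemma~\ref{lem:noise}(a) and \eqref{eq:tau}, the total squared norm is $\lessdot\sum_l2^l\tau_l^{-\gamma}/(Nm)\lesssim K/(Nm)$.

\emph{The term $\bX\bxi^*$.} Its total squared norm is at most
\[
2\sum_l\tau_l^{-1}\|\Pi\bxi\bX^*Q_l\|_2^2\lessdot\sum_l\frac{k^{2H+2}2^{-2lH}}{Nm}\lesssim\frac{k^2}{Nm}\le\frac K{Nm}.
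\]

\emph{The term $W$.} Here the two norms must be treated separately. Recall that $\tau_l\ge\tau(2^l)(l-l_0)^{-2}$. Parts (b) and (d) of Lemma~\ref{lem:noise}, with the bound on $\rk P_l$, give
\[
\tau_l^{-1}\|Q_lWP_l\|_2^2\lessdot R\,(l-l_0)^4a_4(2^l),\qquad\tau_l^{-1}\|Q_lWP_l\|_4^2\lessdot\rho\,(l-l_0)^4a_3(2^l).
\]
By Lemma~\ref{lem:mono}, these bounds sum to $O(R)$ and $O(\rho)$.
\end{proof}

\subsection{Main results: the upper bounds}

In both theorems it suffices to obtain $\mathcal C\le CR$ for $R\ge R_0$, and then to replace $R$ by $R/C$.

\begin{proof}[Upper bound in Theorem~\ref{th:sep}]
Take $\wh X_i=Z_i^1(J)$ with $2^J\asymp K:=\min(mR,m^{2/(2H+1)})$. The curve risk is $\lesssim K^{-2H}+K/m\lesssim R$.

In $\wh\vartheta-\wt\vartheta$, the projection error has norm $\lessdot K^{-H}$. The terms linear in the noise have norm $\lessdot\{K/(Nm)\}^{1/2}$. The quadratic term has norm at most $\|N^{-1}\sum_i\xi_i'\otimes\xi_i'\|_2$. By \eqref{eq:mom}, the conditional mean of this average has norm at most $\Xi\sqrt K/m$, and its fluctuation has norm $\lessdot K/(\sqrt Nm)$. Hence
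\begin{equation}\label{eq:sepup}
\wt{\mathcal E}_s\lesssim m^{-\frac{2H}{2H+1}}+(mR)^{-H}+\sqrt{R/N},
\end{equation}
which proves the bound.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{th:pool}]
For bounded $N$ the pilot suffices, so let $N$ be large. Then $\rk U^\sharp\le2\rk\Pi\le N-1$, and also $\rk\check\Gamma\le N-1$. The Eckart--Young theorem, applied to $G$ and to $G^{1/2}$, gives
\[
\|\wh\Gamma-G\|_2\le\|U^\sharp-G\|_2,\qquad d(\wh\Gamma,G)\le d(\check\Gamma,G).
\]
By Lemma~\ref{lem:oracle}, $\EE\|\wh\Gamma-U^\sharp\|_2\lesssim\rho$ and $\EE\|\wh\bX-\check\bX\|_2^2\lesssim R$.

Let $J'=J\vee l_*$ and $\Lambda_0=\wh\mu-\Pi_{J'}\wt\mu$. Since $2^{l_*}/(Nm)\lesssim R_0/N\le(Nm)^{-2H/(2H+1)}$, \eqref{eq:par} gives
\[
\EE\|\Lambda_0\|^2\lesssim2^{J'}/(Nm)\lesssim\min(R,\rho^{2/s}).
\]
Also $\|(I-\Pi_{J'})\wt\mu\|^2\le\Xi\min(R,\rho^2)$. Thus $\mathcal C(\wh X)\lesssim R$, by \eqref{eq:pyth}.

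Put $\Lambda=(\Lambda_0,\mathcal L\Delta)$. For $\Phi\in\mathcal F_s$,
\[
|\Phi(\wh\vartheta)-\Phi(\wt\vartheta)|\le\|\wh\vartheta-\wt\vartheta-\Lambda\|+|\langle\nabla\Phi(\wt\vartheta),\Lambda\rangle|+\|\Lambda\|^s,
\]
where the middle term is omitted if $s=1$. The gradient is a function of the curves and has norm at most one. By Lemma~\ref{lem:target} and \eqref{eq:mom}, the three expectations are $O(\rho)$, $O((Nm)^{-1/2})$ and $O(\rho)$.
\end{proof}

\subsection{Main results: the lower bounds and the corollaries}\label{sec:low}

Take standard Gaussian $e_{in}$ and a small constant $\sigma>0$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For an integer $K$, the bumps $\phi_p(t)=\sqrt K\varphi(Kt-p+1)$, $1\le p\le K$, are orthonormal and have disjoint supports. We identify their span with $\mathbb R^K$ and write $P$ for the projector onto it. Let $n_{ip}$ be the number of times of curve $i$ in $((p-1)/K,p/K]$. The data $\mathcal D$ include any randomization, and expectations include the prior. In this subsection $k$ and $K$ are chosen afresh.

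Two standard bounds come first. Constant Gaussian curves with variances $c$ and $c(1+N^{-1/2})$ give samples at bounded Kullback--Leibler divergence. The two-point method then yields the lower bound $N^{-1/2}$ for the task $\langle\Gamma1,1\rangle$.

Next, give $K\asymp m^{1/(2H+1)}$ bumps independent $N(0,\lambda)$ coefficients, with $\lambda=cK^{-2H-1}\asymp1/m$. Each coefficient has posterior variance at least $(\lambda^{-1}+CKn_{ip})^{-1}$, whose mean is $\gtrsim\lambda$ by Jensen's inequality. Hence every reconstruction has $\mathcal C\gtrsim K\lambda\asymp R_0$.

\begin{proof}[Proof of Theorem~\ref{th:psd}]
Denote the left side by $\mathcal E$, and let $k=\lceil(Nm^2)^{1/(4H+3)}\rceil$. We must show that $\mathcal E\gtrsim k^{-2H-1/2}$. Since $k^{-2H-1/2}\le k/(\sqrt Nm)$, the two-point bound suffices unless $k$ is large and $m\le k$. We assume both.

\emph{The prior.} Use $2k$ bumps, with centered Gaussian coefficients of covariance
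\[
\Gamma_M=\lambda(I+M^\dagger),\qquad M^\dagger=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad\lambda=c_1k^{-2H-1},
\]
where $M$ is a $k\times k$ matrix with $\|M\|_\op\le1$. An increment of $X$ involves at most two coefficients, and $|X|_\infty$ has sub-Gaussian norm $\lesssim(\lambda k\log k)^{1/2}$. These laws therefore lie in $\mathcal P_H$ for small $c_1$.

Let $\pi_0$ be the density of a matrix with independent $N(0,1/(16k))$ entries. Take the prior $\pi\propto\chi\pi_0$, where $\chi(M)=\min\{1,4(1-\|M\|_\op)_+\}$. Under $\pi_0$ we have $\EE\|M\|_\op\le1/2$, so $\int\chi\pi_0\ge1/3$. In particular, for large $k$, $\|M\|_2^2\ge k/32$ with prior probability at least $0.9$.

\emph{The posterior mean is small in operator norm.} Let $\mathsf S$ be the gradient of the log-likelihood in $M$, and let $\overline M=\EE(M\mid\mathcal D)$. The posterior density is Lipschitz with compact support, so its gradient integrates to zero. Thus $16k\overline M=\EE(\mathsf S+\nabla\chi/\chi\mid\mathcal D)$. Since $\|\nabla\chi\|_2\le4$,
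\begin{equation}\label{eq:post}
\EE\|\overline M\|_\op\le(\EE\|\mathsf S\|_\op+12)/(16k).
\end{equation}

Condition on $M$ and the times. Let $D_i=(\phi_p(T_{in}))_{n,p}$, $\Sigma_i=\sigma^2I+D_i\Gamma_MD_i^\top$ and $z_i=D_i^\top\Sigma_i^{-1}Y_i$. Then $\mathsf S$ is the upper right block of $\lambda\sum_i(z_iz_i^\top-\EE z_iz_i^\top)$. The $z_i$ are independent centered Gaussian vectors, with covariances at most $\sigma^{-2}D_i^\top D_i\preceq Ck\operatorname{diag}(n_{ip})$.

For unit vectors $u,v$, the $i$th summand of $u^\top\mathsf Sv$ therefore has sub-exponential norm at most
\[
C\lambda k\Big(\sum_{p,p'\le k}u_p^2v_{p'}^2\,n_{ip}\,n_{i,k+p'}\Big)^{1/2}.
\]
Apply Bernstein's inequality and a union bound over $1/4$-nets of the two spheres, each of size at most $9^k$. This gives
\[
\EE\|\mathsf S\|_\op\lesssim\lambda k\,\EE\Big[\Big(k\max_{p\ne p'}\sum_in_{ip}n_{ip'}\Big)^{1/2}+k\max_{i,p}n_{ip}\Big].
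\]
As $m\le k$, the counts have bounded moments of every order. There are at most $2k^{4H+4}$ of them, so $\EE\max n_{ip}\lesssim k^{2H}$. Multinomial factorial moments give $\EE(n_{ip}n_{ip'})^q\lesssim m^2/k^2$ for $1\le q\le4$. Since $Nm^2/k^2\le k^{4H+1}$, each sum $\sum_in_{ip}n_{ip'}$ has mean $\lesssim k^{4H+1}$ and fourth central moment $\lesssim k^{8H+2}$. The maximum over at most $4k^2$ pairs thus has mean $\lesssim k^{4H+1}$.

We conclude that $\EE\|\mathsf S\|_\op\le Cc_1k$, with $C$ independent of $c_1$. By \eqref{eq:post}, for small $c_1$ and large $k$, the event $\Omega=\{\|\overline M\|_\op\le0.01\}$ has probability at least $0.9$.

\emph{The use of positivity.} We have $\langle\Gamma_M,M^\dagger\rangle=2\lambda\|M\|_2^2$ and $\|M^\dagger\|_2\le\sqrt{2k}$. Accuracy in the direction $M^\dagger$ gives
\[
\EE\big[\mathbf 1_\Omega\langle\wh\Gamma,M^\dagger\rangle\big]\ge0.05\lambda k-\sqrt{2k}\,\mathcal E .
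\]
On the other hand, $\Omega$ is determined by the data and $\wh\Gamma\succeq0$. Accuracy in the direction $P$ gives
\[
\EE\big[\mathbf 1_\Omega\langle\wh\Gamma,M^\dagger\rangle\big]=\EE\big[\mathbf 1_\Omega\langle\wh\Gamma,\overline M^\dagger\rangle\big]\le0.01\,\EE\tr(P\wh\Gamma)\le0.01(2\lambda k+\sqrt{2k}\,\mathcal E).
\]
Together these imply $\mathcal E\gtrsim\lambda\sqrt k\asymp k^{-2H-1/2}$.
\end{proof}

The remaining lower bounds use one family of rank-one laws. Let $\epsilon=K^{-H-1/2}$ and $\delta=K^{-H}$, and let $\theta$ be uniform on $[-\epsilon,\epsilon]^K$. Then $\|\theta\|\le\delta$ and $\EE\|\theta\|^2=\delta^2/3$. Set
\[
X=a\zeta\Big(1+\sum_p\theta_p\phi_p\Big),
\]
where $\zeta$ is a random sign. For a small constant $a$, these laws lie in $\mathcal P_H$. We add the signs $\zeta_i$ to $\mathcal D$. Since $a^{-2}P\Gamma1=\theta$, we study $\wh v=a^{-2}P\wh\Gamma1$. If $\mathcal C(\wh X)\le R\le1$, then
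\begin{equation}\label{eq:basic}
\EE|\langle\wh v-\theta,\theta\rangle|\le a^{-2}\delta\mathcal E_s,\qquad\EE\langle\wh\Gamma1,1\rangle\lesssim1,\qquad(\EE\|\wh v\|)^2\lesssim\EE\tr(P\wh\Gamma)\lesssim R+\delta^2 .
\end{equation}
The first bound uses a linear task. The others follow from \eqref{eq:pyth} and the Cauchy--Schwarz inequality.

The score of curve $i$ has coordinates $\dot\ell_{ip}=a\zeta_i\sigma^{-1}\sum_ne_{in}\phi_p(T_{in})$. Put $w_{ip}=\frac12(\epsilon^2-\theta_p^2)\dot\ell_{ip}$. Given $\theta$, the vectors $w_i$ are independent and centered, with $\EE\|w_i\|^2\lesssim\epsilon^4mK$. Integration by parts in each $\theta_p$ gives, for every bounded statistic $\Psi$ with values in $\mathbb R^K$,
\begin{equation}\label{eq:score}
\EE\langle\Psi,\theta\rangle=\sum_i\EE\langle\Psi,w_i\rangle .
\end{equation}

\begin{proof}[Lower bound in Theorem~\ref{th:pool}]
Theorem~\ref{th:psd} gives $N^{-1/2}$ and the first term of \eqref{eq:rate}. For the other two, take
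\[
K=\big\lceil C_1\min\{(Nm)^{s/(2H+s)},NmR\}\big\rceil,
\]
and suppose that $\mathcal E_s\le a^2\delta/12$.

By \eqref{eq:score}, $\bar\theta=\EE(\theta\mid\mathcal D)$ equals $\EE(\sum_iw_i\mid\mathcal D)$. For a suitable $C$, the event $\Omega=\{\|\bar\theta\|\le C\epsilon^2\sqrt{NmK}\}$ thus has probability at least $5/6$. By \eqref{eq:basic},
\[
\delta^2/12\le\EE[\mathbf 1_\Omega\langle\wh v,\theta\rangle]=\EE[\mathbf 1_\Omega\langle\wh v,\bar\theta\rangle]\le C\epsilon^2\sqrt{NmK}\,\EE\|\wh v\| .
\]
Hence $(\EE\|\wh v\|)^2\gtrsim K/(Nm)$. Together with \eqref{eq:huber} and \eqref{eq:basic}, this yields
\[
K/(Nm)\le C\min(\delta^{2/s},R+\delta^2),
\]
with $C$ independent of $C_1\ge1$. If the minimum defining $K$ is its first entry, then $K/(Nm)\ge C_1\delta^{2/s}$. Otherwise $K/(Nm)\ge C_1R$ and $\delta^2\le(mR)^{-2H}\le R$. Both cases are impossible for large $C_1$. Therefore $\mathcal E_s\gtrsim K^{-H}$.
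\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{th:sep}]
Since $C_0$ is large, so is $m$. Let $m^{1/(2H+1)}\le K\le m^3$. Let $\Psi$ be the projection of $\wh v$ onto a centered ball whose radius is at most a constant. We first show that
\begin{equation}\label{eq:claim}
\EE\langle\Psi,\theta\rangle\ge\delta^2/12\quad\text{implies}\quad\EE\tr(P\wh\Gamma)\gtrsim K/m .
\end{equation}

Let $\Psi^{(i)}$ be computed after replacing the data of curve $i$ by an independent copy, given $\theta$. By separability only $\wh X_i$ changes. The map $\wh v\mapsto\Psi$ is $1$-Lipschitz, and
\[
\wh v=\frac1{2a^2N^2}\sum_{i,i'}\langle\wh X_i-\wh X_{i'},1\rangle\,P(\wh X_i-\wh X_{i'}).
\]
The Cauchy--Schwarz inequality therefore gives
\[
\sum_i\EE\|\Psi-\Psi^{(i)}\|\le4a^{-2}\{\EE\langle\wh\Gamma1,1\rangle\,\EE\tr(P\wh\Gamma)\}^{1/2}.
\]

Given the times, the $\dot\ell_{ip}$ are independent Gaussian variables with variances at most $CKn_{ip}$, and $\sum_pn_{ip}=m$. Put $c=1/(4H+2)$. By Chernoff's bound, $\max_pn_{ip}\le m^{1-c}$ except with probability at most $K\exp(-m^{1-c})$. Let $\gamma=C\epsilon^2\sqrt{mK}$ with $C$ large. Gaussian concentration shows that $\PP(\|w_i\|>\gamma)$ decays faster than every power of $m$.

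Since $\EE\langle\Psi^{(i)},w_i\rangle=0$ and $N\le m^\kappa$, identity \eqref{eq:score} now gives
\[
\EE\langle\Psi,\theta\rangle=\sum_i\EE\langle\Psi-\Psi^{(i)},w_i\rangle\le C\gamma\{\EE\tr(P\wh\Gamma)\}^{1/2}+\delta^2/24 .
\]
As $\delta^4/\gamma^2\asymp K/m$, this proves \eqref{eq:claim}.

\emph{The plug-in risk.} Suppose that $\mathcal E_s\le c_1\delta$, with $c_1\le a^2/12$. By \eqref{eq:basic}, we can choose the radius so that $\Psi=\wh v$ with probability at least $5/6$. Write $\Psi=\chi\wh v$, with $0\le\chi\le1$. Then
\[
\EE\langle\Psi,\theta\rangle\ge\EE(\chi\|\theta\|^2)-a^{-2}\delta\mathcal E_s\ge\delta^2/12,
\]
so $\EE\tr(P\wh\Gamma)\gtrsim K/m$. For $K=\lceil C_1mR\rceil$ with $C_1$ large, this contradicts \eqref{eq:basic}. Hence $\mathcal E_s\gtrsim(mR)^{-H}$.

For $K=\lceil m^{2/(2H+1)}\rceil$, the task $\tr(P\Gamma)/\sqrt K$ gives
\[
\EE\tr(P\wh\Gamma)\le a^2\delta^2+c_1\sqrt K\delta\le(m^{-1}+c_1)K/m .
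\]
This is again a contradiction for small $c_1$ and large $m$. Hence $\mathcal E_s\gtrsim m^{-2H/(2H+1)}$. The term $N^{-1/2}$ is the two-point bound.

\emph{The first eigenfunction.} Take $K=\lceil C_1mR\rceil$ and radius $2\delta$. Suppose that $\EE\|\wh\psi_1-\psi_1\|\le c_1\delta$, where $\psi_1=(1+\theta)/(1+\|\theta\|^2)^{1/2}$. Fix a small $\varepsilon>0$. We have $\wt\Gamma=(1-\bar\zeta^2)\Gamma$ and $\EE\|\wh\bX-\bX\|_2^2\le R$. If $c_1$, $R$ and $1/N$ are small enough, then with probability at least $0.99$,
\[
\|\wh\Gamma-a^2\,1\otimes1\|_\op\le\varepsilon,\qquad\wh\psi_1=t\,1+y,\qquad y\perp1,\qquad|t-1|\le\varepsilon,\qquad\|y-\theta\|\le\varepsilon\delta .
\]
The eigenvalue equation gives $t\,P\wh\Gamma1=\wh\lambda_1Py-P\wh\Gamma y$. On the event above, $|\wh\lambda_1-a^2|\le\varepsilon$ and $\|\wh\Gamma y\|\le\varepsilon\|y\|$. Hence $\|\wh v-\theta\|\le\delta/20$ there, for small $\varepsilon$. It follows that
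\[
\EE\langle\Psi,\theta\rangle\ge\delta^2(1/3-1/20-0.03)>\delta^2/12 .
\]
Then \eqref{eq:claim} contradicts \eqref{eq:basic} for large $C_1$. Some $\theta$ must therefore have eigenfunction risk above $c_1\delta\asymp(mR)^{-H}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
By Theorem~\ref{th:psd}, $\mathcal E_s=O(N^{-1/2})$ forces $m\gtrsim N^{1/(4H+1)}$. Each stated threshold also implies this inequality. In both directions we may thus apply Theorems~\ref{th:sep} and~\ref{th:pool} with $\kappa=4H+2$ and $R\asymp R_0$. Comparing each term with $N^{-1/2}$ gives the exponents. The last assertion follows from \eqref{eq:sepup} and the bound on $\wt{\mathcal E}_s$ in Theorem~\ref{th:pool}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
For $s=1$ and $R\asymp R_0$, the second term of \eqref{eq:rate} dominates. The first claim follows from the inequalities $|\wh\lambda_j-\lambda_j|\le\|\wh\Gamma-\Gamma\|_\op$ and $\delta_j\|\wh\psi_j-\psi_j\|\le2\sqrt2\|\wh\Gamma-\Gamma\|_\op$ (Bosq, 2000, Chapter 4).

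For $s=2$, both $\wh\Gamma$ and $\wt\Gamma$ converge to $\Gamma$ in probability, the former by \eqref{eq:huber}. A simple isolated eigenvalue and its eigenfunction are smooth functions of the symmetric part of the operator near $\Gamma$. After multiplication by a smooth cutoff, $\lambda_j$ and $\langle\psi_j,g\rangle$ are multiples of tasks in $\mathcal F_2$. The claim follows from $\wt{\mathcal E}_2=o(N^{-1/2})$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Belhakem, R., Picard, F., Rivoirard, V. and Roche, A. (2025). Minimax estimation of functional principal components from noisy discretized functional data. \emph{Scand. J. Statist.} 52. arXiv:2110.12739.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 165--191.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053.

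Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

Carroll, R. J., Delaigle, A. and Hall, P. (2013). Unexpected properties of bandwidth choice when smoothing discrete data for constructing a functional data classifier. \emph{Ann. Statist.} 41, 2739--2767.

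Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. \emph{Proc. Natl. Acad. Sci. USA} 116, 22931--22937.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 1510--1541.

Freirich, D., Michaeli, T. and Meir, R. (2021). A theory of the distortion-perception tradeoff in Wasserstein space. \emph{Adv. Neural Inf. Process. Syst.} 34.

Golovkine, S., Klutchnikoff, N. and Patilea, V. (2021). Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.

Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

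Junge, M. and Xu, Q. (2003). Noncommutative Burkholder/Rosenthal inequalities. \emph{Ann. Probab.} 31, 948--995.

Louis, T. A. (1984). Estimating a population of parameter values using Bayes and empirical Bayes methods. \emph{J. Amer. Statist. Assoc.} 79, 393--398.

Schwemmer, C., Knips, L., Richart, D., Weinfurter, H., Moroder, T., Kleinmann, M. and G\"uhne, O. (2015). Systematic errors in current quantum state tomography tools. \emph{Phys. Rev. Lett.} 114, 080403.

Wang, S. G. W., Patilea, V. and Klutchnikoff, N. (2025). Adaptive functional principal components analysis. \emph{J. R. Stat. Soc. B} 87, 603--631. arXiv:2306.16091.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhang, J.-T. and Chen, J. (2007). Statistical inferences for functional data. \emph{Ann. Statist.} 35, 1052--1079.

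Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.

Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.
\par}

\end{document}
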